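# AC Optimal Power Flow: a doubly exponential trade-off between relaxation degree and branching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oustry's iterative Mixed-Integer Linear Programming (MILP) scheme converges to the global optimum of the AC Optimal Power Flow problem. We ask how much stronger relaxations and more general branching rules can improve its worst case. For infinitely many $n$, we construct a meshed $n$-bus instance of optimal cost 1, with identical lossless lines, unit voltage magnitudes and data from a fixed finite set. Consider any Branch-and-Cut proof that branches and cuts on polynomials of degree at most $n/1600$ in the rectangular voltage coordinates, and uses moment relaxations of that degree. It needs more than $2^{2^{n/19}}$ distinct polynomials to certify any positive lower bound, although one moment relaxation of degree $O(n)$ is exact. On these instances the MILP scheme needs doubly exponentially many iterations or bound updates. A doubly exponential number of iterations also suffices, for suitable tolerances. The instances are ill-conditioned, and the lower bound does not cover exact elimination in polar coordinates.

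**Keywords** ACOPF, Global Optimization, Moment-Sum-of-Squares hierarchy, Spatial Branch-and-Bound, lower bounds.

## 1 Introduction

### 1.1 Motivation and related works

Global methods for the Alternating-Current Optimal Power Flow (ACOPF) problem rely on four tools: Bound Tightening [19], moment relaxations [13, 15], Spatial Branch-and-Bound [5] and piecewise relaxations [14]. Oustry [17] combines a strengthened semidefinite relaxation, Bound Tightening and adaptive partitions into a sequence of MILP problems. He proves that their values converge to the optimum, but gives no rate. One may hope to accelerate this scheme with relaxations of higher degree, as in recent work that combines sums of squares with subdivisions [1], or with more general disjunctions. We prove a limit on all such combinations.

The closest earlier results fall into four groups.

- **Hardness and tree sizes.** AC power flow feasibility is strongly NP-hard [3]. In Integer Programming, exponential lower bounds hold for Branch-and-Bound with general linear disjunctions [7].
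- **Degree lower bounds.** Contradictory systems of binomial equations on expander graphs need algebraic refutations of linear degree [4], even with sums of squares [9]. Section 4.1 adapts their local consistency argument. Those systems have finite domains, so singly exponential branching refutes them.
- **Nearly feasible points.** Repeated squaring produces points with doubly exponentially small infeasibility and constant superoptimality, see [2]. We use a cubic version of this device. By itself it gives no lower bound on branching, since one well-placed split may isolate such a point.
- **Trade-offs.** Razborov [18] shows that restricting the width of tree-like resolution can force doubly exponential size. The number of distinct clauses stays singly exponential there, whereas we count distinct inequalities.

To our knowledge, no doubly exponential lower bound has been published for branching combined with moment relaxations.

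### 1.2 Contributions and organization of the paper

The first three results concern one family of instances with unit voltage magnitudes.

- Branch-and-Cut proofs of degree at most $n/1600$ in rectangular coordinates need more than $2^{2^{n/19}}$ distinct polynomials (Theorem 9). This covers branching on any hyperplane in the variables of [17]. It is unaffected by sharing or reusing search trees.
- The degree restriction is optimal up to a constant factor, because a relaxation of degree $O(n)$ is exact without branching (Proposition 4).
- The scheme of [17] needs doubly exponentially many iterations or bound updates, for every tree decomposition and even with polar envelopes (Theorem 10).
- On feasible, connected, rational instances with positive lower voltage bounds, doubly exponentially many iterations suffice if the inner tolerance is at most $1/(t+1)$ at iteration $t$ (Proposition 11).

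The main step is to construct a continuum of relaxed solutions, most of which give any fixed low-degree polynomial a definite sign. Section 2 defines the methods and Section 3 the instances. Section 4 constructs the relaxed solutions, and Section 5 derives the complexity bounds.

### 1.3 Mathematical notation

We write $x^*$ for the conjugate of $x\in\mathbb C$, and $|\alpha|$ for the $\ell_1$-norm of an integer vector $\alpha$. A polynomial is a finite sum $p=\sum_{\alpha\in\mathbb Z^n} p_\alpha V^\alpha$, viewed as a function on the torus $|V_1|=\dots=|V_n|=1$. Its degree is the largest $|\alpha|$ with $p_\alpha\ne0$, and $\mathcal P_d$ is the space of polynomials of degree at most $d$. Every ordinary polynomial of degree $d$ in $\mathrm{Re}\,V$ and $\mathrm{Im}\,V$ restricts to an element of $\mathcal P_d$. For a trigonometric polynomial $f$, we let $\|f\|$ be the sum of the moduli of its coefficients.

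## 2 The ACOPF problem and the methods under study

### 2.1 Formulation

Our instances have no shunts, and $|V_b|=1$ at every bus. Every line has zero resistance, unit reactance, thermal limit 1 and angle limits $\pm\pi/4$. If $V_bV_a^*=e^{\mathbf i\varphi}$, the power leaving $b$ on the line $(b,a)$ is
$$\sin\varphi+\mathbf i(1-\cos\varphi),$$
and the angle limits read $\cos\varphi\pm\sin\varphi\ge0$. They imply the thermal limit.

At each bus, the power leaving on the lines equals generation minus demand. A bus has at most one generator, whose output lies in a box and has a linear cost. We fix $V_o=1$ at a reference bus $o$. After eliminating the generator outputs, the cost and all constraints are real polynomials in $\mathcal P_2$.

### 2.2 The iterative MILP scheme

The conic relaxation $(\mathbf R)$ of [17] has generator outputs $S$ and variables $W_{ba}$, $L_b$ and $R_{ba}$, which stand for $V_bV_a^*$, $|V_b|$ and $|V_b||V_a|$. The pairs $(b,a)$ are those that share a bag of a chosen tree decomposition.

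With unit magnitudes, $L_b=R_{ba}=1$. The remaining constraints are the network constraints written in $(S,W)$, positive semidefiniteness of $W$ on each bag, $|W_{ba}|\le1$, and
$$\mathrm{Re}(e^{-\mathbf i\phi}W_{ba})\ge\cos\delta \tag{1}$$
whenever the current angle interval of $(b,a)$ is $[\phi-\delta,\phi+\delta]$ with $\delta\le\pi/2$.

The scheme first tightens the bounds. It uses the thermal limits, sums of angle bounds along paths, and Optimization-Based Bound Tightening (OBBT). With unit magnitudes, OBBT takes the arcsines of the extreme values of $\mathrm{Im}\,W_{ba}$ on a line, over $(\mathbf R)$ with an objective cutoff.

Each outer iteration then splits some active intervals into three parts:

- the magnitude intervals of the $N_1$ pairs with largest $|R_{ba}^2-W_{bb}W_{aa}|$;
- the angle intervals of the $N_2$ pairs with largest $\big||W_{ba}|^2-R_{ba}^2\big|$.

Binary variables select the active intervals. We read the big-M constraints as the disjunctions they are meant to encode, so the cuts of an inactive interval are void. An inner loop adds linear cuts until the objective and the convex constraints are accurate within $\rho_t$. The MILP value after $t$ outer iterations is $\mathsf{LB}_t$.

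### 2.3 Moment relaxations and Branch-and-Cut proofs

▶ **Definition 1.** *Given real polynomial constraints, the* moment relaxation of degree $d$ *minimizes $\Lambda(\mathrm{cost})$ over the linear maps $\Lambda:\mathcal P_d\to\mathbb C$ that satisfy $\Lambda(1)=1$, $\Lambda(p^*)=\Lambda(p)^*$, and*

- *$\Lambda(qg)=0$ for every equality $g=0$ and every $q$ with $\deg q+\deg g\le d$;*
- *$\Lambda(|q|^2g_1\cdots g_s)\ge0$ for all inequalities $g_1\ge0,\dots,g_s\ge0$, with $s\geq 0$, and every $q$ with $2\deg q+\sum_i\deg g_i\le d$.*

Since products of constraints are allowed, this relaxation is at least as strong as Lasserre's relaxation [13] of order $\lfloor d/2\rfloor$.

▶ **Definition 2.** *A* Branch-and-Cut proof of degree $d$ *is a finite tree whose root carries the constraints of the instance. Each internal node chooses a real $p\in\mathcal P_d$ and performs one of two steps.*

- Branching*: its two children receive the additional constraints $p\ge0$ and $-p\ge0$, respectively.*
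- Cutting*: its only child receives $p\ge0$, provided that $\Lambda(p)\ge0$ for every $\Lambda$ feasible in the degree-$d$ relaxation of the node.*

*The* bound *of the proof is the least value of the degree-$d$ relaxation at a leaf, with infeasible leaves counting as $+\infty$. Its* size *is the number of distinct polynomials chosen.*

Cutting steps include eigenvector cuts, products of constraints, and OBBT in any direction of $\mathcal P_d$. The coefficients of $p$ are unrestricted.

## 3 A family of hard instances

### 3.1 Networks that encode sine equations

Consider variables $u,u_1,\dots,u_s$ with values in $\mathbb R/2\pi\mathbb Z$. The *balance* $(u;u_1,\dots,u_s)$ is the condition
$$\sum_{i=1}^s\sin(u-u_i)=0,\qquad u-u_i\in[-\pi/4,\pi/4]\ \text{ for all } i.$$
For $s=2$, it implies $u_1+u_2=2u$.

We encode a system of balances as a network. Each variable has a *hub* bus, with no demand and no generator. Each balance has a new star with one centre and $s$ leaves. One further line joins the centre to the hub of $u$, and one joins the $i$-th leaf to the hub of $u_i$. Every bus of the star has a free generator with reactive range $[0,2]$. Its active range is $\{0\}$ at the centre and $[-1,1]$ at a leaf.

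At a hub, the nonnegative reactive flows sum to zero. All its neighbours therefore share its voltage, and its lines carry no power. The active power equation at a centre is then the balance equation. The other constraints follow from the angle limits. Hence the feasible voltages correspond exactly to the solutions of the system.

### 3.2 The instances

For infinitely many $k$, there is a cubic bipartite graph $H$ on $k$ vertices with the following properties.

- **(H1)** Every set $A$ of at most $k/2$ vertices is left by at least $|A|/12$ edges.
- **(H2)** The graph is 3-edge-connected.

Indeed, take Morgenstern's cubic Ramanujan Cayley graphs [16], and pass to the bipartite double cover if they are not bipartite. The second eigenvalue is at most $2\sqrt2$, so the edge expansion is at least $(3-2\sqrt2)/2>1/12$ [11]. The edge connectivity of a connected vertex-transitive graph equals its degree [8, Section 3.3].

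Let $F$ be the edge set of $H$. Fix a perfect matching, a vertex $v_0$, and a non-matching edge $e_0$ at $v_0$. The variables are:

- the reference $o=0$;
- $x_0,\dots,x_k$, and $x_j^+,x_j^-$ for $0\le j<k$;
- $z_e$ for $e\in F$, and $z^+,z^-$.

We impose the balances
$$(x_j;o,x_j^+),\quad(o;x_j,x_j^-),\quad(o;x_j^+,x_j^-,x_j^-,x_{j+1})\qquad(0\le j<k),\tag{2}$$
$$(o;z_{e_0},z^-),\quad(x_k;z^-,z^+).\tag{3}$$
For each vertex $v$, with matching edge $e$ and other edges $e',e''$, we also impose
$$(z_e;z_{e'},z_{e''}),\tag{4}$$
except that $z^+$ replaces $z_{e_0}$ in the balance of $v_0$.

Finally, we add a star whose centre is joined to the hub of $o$, and whose only leaf is joined to the hub of $x_0$. This centre has active demand $1/4$, and its generator has active range $[0,1/4]$ and unit cost 4. The star thus imposes $0\le\sin x_0\le1/4$, at the cost $1-4\sin x_0$.

We call this instance $\mathcal I_k$. It is connected and has $9k/2+4$ hubs and $14k+8$ star buses, so $n=37k/2+12$.

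With the notation of (4), let $r_v=\mathbf 1_{e'}+\mathbf 1_{e''}-2\cdot\mathbf 1_e\in\mathbb Z^F$. Let $s_v=\pm1$ indicate the side of $v$ in the bipartition, with $s_{v_0}=1$. Then
$$\sum_v s_vr_v=0.\tag{5}$$

▶ **Proposition 3.** *The optimal value of $\mathcal I_k$ is 1.*

**Proof.** Setting all variables to zero is feasible and has cost 1. In any feasible solution, (2) gives $x_j^+=2x_j$, $x_j^-=-x_j$ and
$$\sin x_{j+1}=2\sin x_j\,(1-\cos x_j),\tag{6}$$
with every $x_j$ in $[-\pi/4,\pi/4]$. By (3), $z^+=z_{e_0}+2x_k$. By (4), $\langle r_v,z\rangle=0$ for $v\ne v_0$, and $\langle r_{v_0},z\rangle=-2x_k$. Equation (5) yields $2x_k=0$ modulo $2\pi$, so $x_k=0$. Reading (6) backwards gives $x_0=0$. ◀

### 3.3 Exactness at linear degree

▶ **Proposition 4.** *There is an absolute constant $C$ such that the moment relaxation of $\mathcal I_k$ of degree $Cn$ has value 1. It is a semidefinite program of size $2^{O(n)}$.*

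**Proof.** Let $\Lambda$ be feasible, and write $p\sim q$ if $\Lambda(|p-q|^2)=0$. Within the degree limit, this equivalence is preserved by linear combinations and by multiplication with a monomial. All polynomials below have degree $O(n)$.

Every equality constraint $g=0$ gives $g\sim0$. The reactive equation at a hub $b$ reads $\sum_a|V_b-V_a|^2=0$, so $V_a\sim V_b$ for each neighbour $a$.

In a balance with two leaves and line angles $\varphi_1,\varphi_2$, we therefore have $\sin\varphi_1+\sin\varphi_2\sim0$. We use the identities
$$(\sin\varphi_1+\sin\varphi_2)^2=\tfrac12|e^{\mathbf i(\varphi_1+\varphi_2)}-1|^2\,\big(1+\cos(\varphi_1-\varphi_2)\big),$$
$$2\cos(\varphi_1-\varphi_2)=\sum_{\pm}(\cos\varphi_1\pm\sin\varphi_1)(\cos\varphi_2\pm\sin\varphi_2).$$
The last sum consists of products of angle constraints. Hence $e^{\mathbf i(\varphi_1+\varphi_2)}\sim1$. Multiplying $O(k)$ such relations, as in Proposition 3, gives $e^{2\mathbf ix_k}\sim1$, and so $\sin x_k\sim0$. The two sides of (6) are equivalent as well.

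We may take each $x_j$ to be the angle across a line. Suppose that $\sin x_{j+1}\sim0$, and put $u=1-\cos x_j=\frac12|e^{\mathbf ix_j}-1|^2$. Since $\cos x_j$ is the average of two angle constraints,
$$0=\Lambda\big(u^3(1+\cos x_j)\big)\ge\Lambda(u^3)\ge0.$$
The Cauchy–Schwarz inequalities $\Lambda(u^2)^2\le\Lambda(u)\Lambda(u^3)$ and $\Lambda(u)^2\le\Lambda(u^2)$ give $\Lambda(u)=0$. Thus $\sin x_j\sim0$. By induction $\sin x_0\sim0$, so $\Lambda(\mathrm{cost})=1$.

There are $2^{O(n)}$ monomials and products of constraints of degree at most $Cn$, which gives the size bound. ◀

## 4 Relaxed solutions that survive branching

Throughout this section, $k$ is sufficiently large and $d=\lfloor k/80\rfloor$. We start from voltages of cost 0 that violate only the balance of $v_0$, by a tiny amount. We then repair this balance by rotating each monomial slightly.

### 4.1 Sparse combinations of the equations

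Let $\mathcal R\subset\mathbb R^F$ be the span of the vectors $r_v$, and let $\mathcal A=\{\mu\in\mathbb Z^F:|\mu|\le d\}$. We write $\mu\equiv\mu'$ if $\mu-\mu'\in\mathcal R$.

▶ **Proposition 5.** *There exist a real function $\omega$ on $\{\nu\in\mathcal R\cap\mathbb Z^F:|\nu|\le2d\}$ and an odd function $\chi:\mathcal A\to[-2d,2d]$ such that*

- *$\omega(0)=0$, $\omega(r_{v_0})=1$, and $\omega(r_v)=0$ for $v\neq v_0$;*
- *$\chi(\mu)-\chi(\mu')=\omega(\mu-\mu')$ for all $\mu\equiv\mu'$ in $\mathcal A$.*

**Proof.** Write $\nu=\sum_vf_vs_vr_v$, and call $f$ a potential of $\nu$. The entry of $\nu$ on an edge $uv$ is $\pm(f_u-f_v)$ or $\pm2(f_u-f_v)$. Hence $f$ is unique up to an additive constant.

Delete the at most $2d<k/36$ edges in the support of $\nu$. Some remaining component has more than $2k/3$ vertices. Otherwise, a union of components would have between $k/3$ and $2k/3$ vertices, and (H1) would force at least $k/36$ deleted edges.

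So $\nu$ has a unique *normalized* potential, meaning one that vanishes on more than $2k/3$ vertices. Let $\omega(\nu)$ be its value at $v_0$. The normalized potential of $r_v$ is $s_v\mathbf 1_v$, which gives the first item. Following a path from $v_0$ to a zero of the potential shows that $|\omega(\nu)|\le|\nu|$.

The function $\omega$ is odd. If $\nu$, $\nu'$ and $\nu+\nu'$ lie in its domain, their three normalized potentials have a common zero. The sum of the first two then equals the third, so $\omega(\nu+\nu')=\omega(\nu)+\omega(\nu')$.

Define $\chi(\mu)$ as the average of $\omega(\mu-\mu'')$ over all $\mu''\in\mathcal A$ with $\mu''\equiv\mu$. This function is odd and bounded by $2d$. The second item follows from additivity. ◀

By (H2), a nonconstant potential changes across at least three edges. Hence
$$\text{every nonzero vector of }\mathcal R\text{ has at least three nonzero entries.}\tag{7}$$

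### 4.2 An almost multiplicative substitution

Fix $x_0=\arcsin(1/4)$, define $x_1,\dots,x_k\in(0,\pi/4)$ by (6), and put $x_j^+=2x_j$, $x_j^-=-x_j$ and $\xi=x_k$. Since $2\sin x_{j+1}\le(2\sin x_j)^3$,
$$0<\xi\le2^{-3^k}.\tag{8}$$

The space $\mathcal R^\perp$ has dimension $r=k/2+1$. For each fundamental cycle of a spanning tree of $H$, place the values $2$ and $-2$ alternately along the cycle, and divide the entries on matching edges by $-2$. This gives a basis $B_1,\dots,B_r$ of $\mathcal R^\perp$, with integer entries in $[-2,2]$. For $y\in[0,\frac1{10k}]^r$, set
$$z=\sum_iy_iB_i,\qquad z^-=-z_{e_0},\qquad z^+=z_{e_0}+2\xi.$$

Let $\theta_b(y)\in\mathbb R$ be the value of the variable attached to bus $b$. All line angles of $\theta(y)$ are below $0.6$ in absolute value. Moreover, $\theta_b(y)$ is a constant plus $\langle\mu_b,z\rangle$, where $\mu_b\in\mathbb Z^F$ is zero or a signed unit vector.

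For $\alpha\in\mathbb Z^n$, put $\bar\alpha=\sum_b\alpha_b\mu_b$, so that $|\bar\alpha|\le|\alpha|$. We define a linear map $p\mapsto\widehat p$ on $\mathcal P_d$ by
$$\widehat{V^\alpha}(y)=\exp\big(\mathbf i\langle\alpha,\theta(y)\rangle-2\mathbf i\xi\,\chi(\bar\alpha)\big).\tag{9}$$
This map fixes constants and commutes with conjugation, because $\chi$ is odd. Each $\widehat p$ is a trigonometric polynomial in $y$, with frequencies in $\{-2d,\dots,2d\}^r$. Two monomials $V^\alpha$ and $V^{\alpha'}$ receive the same frequency if and only if $\bar\alpha\equiv\bar\alpha'$.

▶ **Proposition 6.** *The following statements hold.*

1. *We have $\widehat{\mathrm{cost}}=0$. Every equality $g=0$ of $\mathcal I_k$ satisfies $\widehat g=0$, and every inequality $g\geq0$ satisfies $\widehat g\ge0$ on $[0,\frac1{10k}]^r$.*
2. *Let $\eta=4d(d+1)\xi$. If $\sum_i\deg p_i\le d$, then*
$$\big\|\widehat{p_1\cdots p_s}-\widehat p_1\cdots\widehat p_s\big\|\le\eta\prod_i\|\widehat p_i\|.\tag{10}$$

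**Proof.** We have $\widehat V_o=1$. The cost and the other constraints are affine in the line products $V_bV_a^*$. The map (9) replaces such a product by $e^{\mathbf i\varphi_{ba}}$, where
$$\varphi_{ba}=\theta_b-\theta_a-2\xi\chi(\mu_b-\mu_a)=-\varphi_{ab}.$$
It suffices to check that these line angles satisfy the constraints.

They respect the angle limits, since $0.6+4d\xi<\pi/4$. They vanish on the lines of the hubs. They equal $\theta_b-\theta_a$ in the stars of (2) and in the last star, so (2) holds and the cost is 0.

For a balance in (3) or (4), with centre $c$ and leaves $a,b$, Proposition 5 gives
$$\varphi_{ca}+\varphi_{cb}=(2\theta_c-\theta_a-\theta_b)+2\xi\,\omega(\mu_a+\mu_b-2\mu_c).$$
The argument of $\omega$ is $0$ in (3) and $r_v$ in (4). Both terms vanish, except at $v_0$, where they are $-2\xi$ and $2\xi$. This proves the first statement.

For the second, choose a monomial $V^{\alpha_i}$ of each $p_i$. By (9),
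$$\widehat{V^{\alpha_1+\dots+\alpha_s}}=e^{-2\mathbf i\xi D}\prod_i\widehat{V^{\alpha_i}},\qquad D=\chi\Big(\sum_i\bar\alpha_i\Big)-\sum_i\chi(\bar\alpha_i).$$
At most $d$ of the $\bar\alpha_i$ are nonzero. Thus $|D|\le2d(d+1)$ and $|e^{-2\mathbf i\xi D}-1|\le\eta$.

Now replace $V^{\alpha_i}$ by another monomial $V^{\alpha_i'}$ of $p_i$ with the same frequency. Both terms of $D$ change by $\omega(\bar\alpha_i'-\bar\alpha_i)$, so $D$ depends only on the $s$ frequencies. We may therefore collect the monomials of each $p_i$ by frequency before expanding the product. The expansion is then that of $\widehat p_1\cdots\widehat p_s$, with each term multiplied by a number within $\eta$ of 1. This proves (10). ◀

The right-hand side of (10) involves $\|\widehat p_i\|$ rather than $\|p_i\|$. This allows us to handle polynomials that nearly vanish on the whole family $\theta(y)$.

### 4.3 Small values of trigonometric polynomials

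We need a crude form of the classical inequalities of Cartan and Remez. Put $K=k^2\ge4dr$.

▶ **Proposition 7.** *Let $f$ have frequencies in $\{-2d,\dots,2d\}^r$, let $y$ be uniform in an axis-parallel cube of side $h\le1$, and let $u\in(0,1]$. With probability at least $1-u$,*
$$|f(y)|\ge\Big(\frac{uh}{8\pi K}\Big)^K\|f\|.$$

**Proof.** Assume $f\ne0$ and put $s=uh/(2K)$. In one variable, $|f(y)|=c\prod_j|e^{\mathbf iy}-\lambda_j|$, with at most $4d$ factors. Every coefficient of $f$ has modulus at most $2^{4d}c\prod_j\max(1,|\lambda_j|)$. For $\lambda\ne0$,
$$|e^{\mathbf iy}-\lambda|\ge\tfrac12\max(1,|\lambda|)\,\big|e^{\mathbf iy}-\lambda/|\lambda|\big|.$$
For $|\lambda|\le1$, this follows from the triangle inequality and $1-|\lambda|\le|e^{\mathbf iy}-\lambda|$. The other case follows by replacing $\lambda$ with $1/\lambda^*$.

Except with probability $8ds/h$, the point $y$ is at distance at least $s$, modulo $2\pi$, from the argument of every nonzero $\lambda_j$. In that case, $|f(y)|$ is at least $(s/2\pi)^{4d}$ times the largest modulus of a coefficient.

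In $r$ variables, expand $f$ in the last variable. Apply induction to the coefficient function that contains a largest coefficient of $f$, and then apply the univariate bound. Except with probability $8drs/h\le u$, we find that $|f(y)|$ is at least $(s/2\pi)^{4dr}$ times the largest modulus of a coefficient. There are at most $2^{4dr}$ coefficients, so $|f(y)|\ge(s/4\pi)^K\|f\|$. ◀

### 4.4 Construction of the relaxed solutions

A *threshold* is a triple $(b,a,\tau)$, made of two buses and a real number.

▶ **Theorem 8.** *Take any collection of at most $2^{2^k}$ real polynomials $p_j\in\mathcal P_d$ and thresholds. There exist a functional $\Lambda$, signs $\sigma_j\in\{-1,0,1\}$, a compact set $X\subset\mathbb R^n$ and a point $\theta^\circ\in X$ with the following properties.*

1. *The functional $\Lambda$ has cost 0. It is feasible in the degree-$d$ relaxation of $\mathcal I_k$ with the added constraints $p_j=0$ for $\sigma_j=0$ and $\sigma_jp_j\ge0$ for $\sigma_j\ne0$. In the latter case, $\Lambda(\sigma_jp_j)>0$.*
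2. *Every $\theta\in X$ satisfies the line limits. For each threshold, the sign of $\theta_b-\theta_a-\tau$ is constant on $X$.*
3. *For all buses $a$ and $b$, the pair $\big(\theta^\circ_b-\theta^\circ_a,\Lambda(V_bV_a^*)\big)$ lies in the convex hull of $\{(\theta_b-\theta_a,e^{\mathbf i(\theta_b-\theta_a)}):\theta\in X\}$.*

**Proof.** Represent each threshold by the polynomial $\mathrm{Im}(e^{-\mathbf i\tau}V_bV_a^*)$, and add the $O(k)$ constraints of $\mathcal I_k$ to the collection. It now has at most $2^{2^k+1}$ members, which we still denote by $p_j$. Define
$$\ell=\frac1{20k},\qquad\gamma=\Big(\frac{2^{-2^k-2}\,\ell}{8\pi K}\Big)^K,\qquad h=\frac\gamma K,\qquad\beta=\frac12\Big(\frac h{16\pi K}\Big)^{2K}.$$
The numbers $\beta(\gamma/2)^d$, $\gamma$ and $h^4$ are all at least $2^{-O(k^42^k)}$. By (8), for large $k$,
$$\eta<\min\{\beta(\gamma/2)^d,\ \gamma/2,\ h^4\}.\tag{11}$$

By Proposition 7 and a union bound, some $y^0\in[0,\ell]^r$ satisfies $|\widehat p_j(y^0)|\ge\gamma\|\widehat p_j\|$ for all $j$. Let $\sigma_j$ be the sign of $\widehat p_j(y^0)$, so that $\sigma_j=0$ if and only if $\widehat p_j=0$. On the cube $Y=y^0+[0,h]^r$, the function $\widehat p_j$ varies by at most $2drh\|\widehat p_j\|\le\frac\gamma2\|\widehat p_j\|$. Hence
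$$\sigma_j\widehat p_j\ge\tfrac\gamma2\|\widehat p_j\|\quad\text{on }Y.\tag{12}$$
Writing $\mathbb E$ for the average over $Y$, we set
$$\Lambda(p)=\mathbb E\,\widehat p,\qquad X=\theta(Y),\qquad\theta^\circ=\mathbb E\,\theta.$$

*First property.* By Proposition 6, the cost is 0, the equalities of $\mathcal I_k$ have sign 0, and its inequalities have sign 0 or 1. If $\sigma_j=0$, then (10) gives $\widehat{qp_j}=0$ within the degree limit. This settles the equalities, and all products with a factor of sign 0.

Next, let $g_1,\dots,g_s$ be polynomials of the form $\sigma_jp_j$ with $\sigma_j\neq0$, and let $2\deg q+\sum_i\deg g_i\le d$. After removing constant factors, $s\le d$. Proposition 7 with $u=1/2$ gives $\mathbb E|\widehat q|^2\ge\beta\|\widehat q\|^2$. By (10), (11) and (12),
$$\Lambda(|q|^2g_1\cdots g_s)\ge\big(\beta(\gamma/2)^d-\eta\big)\,\|\widehat q\|^2\prod_i\|\widehat g_i\|\ge0.$$
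The strict inequality $\Lambda(\sigma_jp_j)>0$ follows from (12).

*Second property.* The line limits were checked in Section 4.2. Fix two buses and put $\varphi(y)=\theta_b(y)-\theta_a(y)$. If $\mu_b=\mu_a$, then $\varphi$ is constant and $\Lambda(V_bV_a^*)=e^{\mathbf i\varphi}$. Both remaining properties are then immediate for this pair.

Otherwise, $\mu_b-\mu_a\notin\mathcal R$ by (7). So $\varphi$ is affine, with a nonzero integer slope of modulus at most 4 in some coordinate $y_i$. The polynomial of a threshold $(b,a,\tau)$ is mapped to $\sin(\varphi-\tau-2\xi\chi(\mu_b-\mu_a))$, which has norm 1. This function has modulus at least $\gamma/2>4d\xi$ on $Y$. Therefore $\varphi-\tau$ never vanishes on the connected set $Y$.

*Third property.* Assume again that $\mu_b\ne\mu_a$. Let $g(\psi)=c_0+c_1\psi+\mathrm{Re}(\lambda e^{\mathbf i\psi})$ be nonnegative on $\varphi(Y)$. By separation, it suffices to prove
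$$c_0+c_1\mathbb E\varphi+\mathrm{Re}\big(\lambda\,\Lambda(V_bV_a^*)\big)\ge0.\tag{13}$$
The left-hand side is within $\eta|\lambda|$ of $\mathbb E\,g(\varphi)$.

Given all coordinates but $y_i$, the angle $\varphi$ is uniform on an interval $J$ of length $3w\in[h,4h]$. We integrate the identity
$$|g(\psi-w)-2g(\psi)+g(\psi+w)|=4\sin^2(w/2)\,|\mathrm{Re}(\lambda e^{\mathbf i\psi})|$$
over the middle third of $J$. The left-hand side contributes at most $2\int_Jg$. The right-hand side contributes at least a positive absolute constant times $|\lambda|w^4$. Thus $\mathbb E\,g(\varphi)\ge c|\lambda|h^3$ for an absolute constant $c>0$. For large $k$ we have $ch^3\ge h^4>\eta$, and (13) follows. ◀

## 5 The complexity of Global Optimization

### 5.1 Lower bounds

▶ **Theorem 9.** *For all sufficiently large $k$ in the family, every Branch-and-Cut proof for $\mathcal I_k$ with degree at most $\lfloor k/80\rfloor$ and a positive bound has size greater than $2^{2^k}$. In particular, degree at most $n/1600$ forces size greater than $2^{2^{n/19}}$.*

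**Proof.** Suppose that the size is at most $2^{2^k}$, and apply Theorem 8 to the polynomials of the proof. We walk down from the root, adding only constraints of sign 0 or 1. The restriction of $\Lambda$ to the degree of the proof is feasible at every node reached in this way.

At a branching step, one of $p$ and $-p$ has sign 0 or 1, and we follow the corresponding child. At a cutting step, $\Lambda(p)\ge0$, so $p$ cannot have sign $-1$. We reach a leaf whose relaxation has value at most 0.

The last sentence follows from $n=37k/2+12$. ◀

▶ **Theorem 10.** *Let $k$ be sufficiently large in the family, and run the scheme of Section 2.2 on $\mathcal I_k$ with any tree decomposition and any tolerances. Suppose that it performs $B$ updates of angle bounds and $t$ outer iterations, with $B+2N_2t\le2^{2^k}$. Then $\mathsf{LB}_t\le0$.*

*This remains true if we add phase variables $\theta_b$, impose on each pair $(\theta_b-\theta_a,W_{ba})$ any convex constraints valid on its current or active angle interval, and let OBBT also optimize $\theta_b-\theta_a$.*

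The second paragraph covers the sine and cosine envelopes of the QC relaxation [6].

**Proof.** The updated bounds and the angle breakpoints of the run form at most $B+2N_2t$ thresholds. Apply Theorem 8 to them. Set $W_{ba}=\Lambda(V_bV_a^*)$, $L_b=R_{ba}=1$ and $\theta=\theta^\circ$, and obtain $S$ from the power flow equations.

By the first property, $W\succeq0$, the injection constraints hold, and the cost is 0. By the third property, the point satisfies every convex constraint on a pair $(\theta_b-\theta_a,W_{ba})$ that is valid on $X$. In particular, it satisfies (1) for every interval that contains the values of $\theta_b-\theta_a$ on $X$. The point is therefore feasible in the relaxation whenever all of $X$ satisfies the angle bounds.

We show by induction that $X$ satisfies these bounds throughout the run. This holds initially. It is preserved by deductions from thermal limits and by sums along paths, because $X$ consists of real phase vectors within the line limits.

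Consider an OBBT step that produces an upper bound $\tau$. Our point is feasible and meets the objective cutoff. By the third property, some $\theta\in X$ then has $\theta_b-\theta_a\le\tau$. By the second property, all of $X$ does. Lower bounds are treated in the same way.

Finally, no breakpoint separates $X$, so $X$ lies in a single cell of the partitions. Activating that cell makes our point feasible in the MILP, with cost 0. ◀

### 5.2 A doubly exponential upper bound

We now consider general instances under the standing assumptions of [17]: voltage bounds lie in $[0,2]$ and differ by at most 1. Let $\epsilon(W)$ be the largest value of $\big||W_{ba}|^2-W_{bb}W_{aa}\big|$.

▶ **Proposition 11.** *Consider a feasible instance on a connected network, with $n$ buses, $m$ generators and positive lower voltage bounds. Assume that its data, including the tangents of the angle limits, are rational with total encoding length $b_0$. Let $\varepsilon\in(0,1)$ and $\rho_t\le1/(t+1)$. Within*
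$$\big(2^{b_0}/\varepsilon\big)^{2^{O(n+m)}}$$
*outer iterations, the scheme either stops or has $\mathsf{LB}_t\ge\mathsf{val}-\varepsilon$, where $\mathsf{val}$ is the optimal value.*

**Proof.** We first bound the time needed to reach $\epsilon(W)\le\zeta$, for $\zeta\in(0,1)$. We use the following consequence of [17, Prop. 7]. Suppose that the inner tolerance is $\rho$, and that the active intervals relevant to one of the two violations of Section 2.2 have depth at least $j\ge2$ in their partition trees. Then this violation is at most $9\rho+160\cdot2^{-j}$.

Take $j=\lceil\log_2(640/\zeta)\rceil$, and wait $O(1/\zeta)$ iterations until $\rho\le\zeta/36$. Every later iteration that starts with $\epsilon(W)>\zeta$ splits an interval of depth below $j$. The ternary trees have at most $(n+n^2)3^j$ such nodes. Thus, within $O(n^2/\zeta^2)$ iterations, some iterate has $\epsilon(W)\le\zeta$ and $\rho\le\zeta$.

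We next round this iterate. The partial matrix $W+\rho I$ is positive semidefinite on every bag, so it has a positive semidefinite completion [10], with Gram vectors $w_b$. Let $v$ be the least lower voltage bound. Across a line, the sine of the angle between $\mathbb Cw_b$ and $\mathbb Cw_a$ is at most $\sqrt{10\zeta}/v^2$. This sine is a metric, since it equals the norm of the difference of the two orthogonal projectors.

Let $V_b$ be the coordinate of $w_b$ along $w_1$. By connectivity,
$$|W_{ba}-V_bV_a^*|\le\rho+50n^2\zeta/v^4\le2^{O(b_0)}\zeta.$$

Choose a rational $\lambda\in[\mathsf{val}-\varepsilon,\mathsf{val})$ with $O(b_1)$ bits, where $b_1=b_0+\log_2(1/\varepsilon)$. Write the ACOPF constraints and the inequality $\mathrm{cost}\le\lambda$ as inequalities $g_i\ge0$ of degree at most 4, with integer coefficients of modulus $2^{O(b_1)}$. If $\mathsf{LB}_t<\mathsf{val}-\varepsilon$, then $(S,V)$ satisfies $g_i\ge-2^{O(b_1)}\zeta$ for all $i$.

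Now minimize $s\in[0,1]$ subject to $g_i+s\ge0$, $|V_b|^2\le5$ and the generator bounds. If this compact problem is feasible, its minimum is positive, because $\lambda<\mathsf{val}$. We apply [12, Thm. 1]. For $q$ variables and $M$ constraints, with degrees at most 4 and integer coefficients bounded by $A$, a nonzero minimum over a compact connected component has modulus at least
$$\big(2^{4-q/2}\max\{A,2q+2M\}\,4^q\big)^{-q8^q}.$$
Here $q=2n+2m+1$, so the minimum is at least $2^{-b_12^{O(n+m)}}$. A sufficiently small $\zeta$ of the same form therefore forces $\mathsf{LB}_t\ge\mathsf{val}-\varepsilon$. ◀

For $\mathcal I_k$, we have $m\le n$ and $b_0$ is polynomial in $n$. With $\varepsilon=1/2$, Proposition 11 gives $2^{2^{O(n)}}$ iterations, which matches Theorem 10 up to the constant in the top exponent.

## 6 Conclusion and perspectives

On the instances $\mathcal I_k$, lowering the degree of the relaxations by a constant factor turns one exact semidefinite program of singly exponential size into a doubly exponential search. The same growth governs the MILP scheme of [17], whatever breakpoints it chooses.

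The lower bound has three limitations. First, it is asymptotic and uses networks of large treewidth. Second, the instances have nearly feasible points of cost 0. The proof of Proposition 11 shows that such ill-conditioning is necessary to force this many outer iterations. Third, the instances are easy for a method that converts the balances into exact linear equations between phases, as in Proposition 3. Convex polar envelopes do not achieve this, by Theorem 10. It remains open whether the trade-off persists when polynomial branching is combined with exact reasoning on phases, or on networks of bounded treewidth.

## References

1. A. A. Ahmadi, S. Dash, Y. Hua, and B. Stellato. Disjunctive Sum of Squares. arXiv:2605.28674, 2026.
2. D. Bienstock, A. Del Pia, and R. Hildebrand. Complexity, exactness, and rationality in polynomial optimization. *Math. Program.*, 197, 2023.
3. D. Bienstock and A. Verma. Strong NP-hardness of AC power flows feasibility. *Oper. Res. Lett.*, 47(6), 2019.
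4. S. Buss, D. Grigoriev, R. Impagliazzo, and T. Pitassi. Linear gaps between degrees for the polynomial calculus modulo distinct primes. *J. Comput. Syst. Sci.*, 62(2), 2001.
5. C. Chen, A. Atamtürk, and S. S. Oren. A spatial branch-and-cut method for nonconvex QCQP with bounded complex variables. *Math. Program.*, 165(2), 2017.
6. C. Coffrin, H. Hijazi, and P. Van Hentenryck. The QC relaxation: a theoretical and computational study on optimal power flow. *IEEE Trans. Power Syst.*, 31(4), 2016.
7. S. S. Dey, Y. Dubey, and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. *Math. Program.*, 198, 2023.
8. C. Godsil and G. Royle. *Algebraic Graph Theory*. Springer, 2001.
9. D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theor. Comput. Sci.*, 259, 2001.
10. R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra Appl.*, 58, 1984.
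11. S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. Am. Math. Soc.*, 43(4), 2006.
12. G. Jeronimo, D. Perrucci, and E. Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM J. Optim.*, 23(1), 2013. arXiv:1112.0544.
13. J.-B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, 11(3), 2001.
14. M. Lu, H. Nagarajan, R. Bent, S. Eksioglu, and S. Mason. Tight piecewise convex relaxations for global optimization of optimal power flow. In *Power Systems Computation Conference*, 2018.
15. D. Molzahn and I. Hiskens. Sparsity-exploiting moment-based relaxations of the optimal power flow problem. *IEEE Trans. Power Syst.*, 30(6), 2015.
16. M. Morgenstern. Existence and explicit constructions of $q+1$ regular Ramanujan graphs for every prime power $q$. *J. Comb. Theory, Ser. B*, 62(1), 1994.
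17. A. Oustry. AC Optimal Power Flow: a Conic Programming relaxation and an iterative MILP scheme for Global Optimization. *Open J. Math. Optim.*, 3, article no. 6, 2022.
18. A. Razborov. A new kind of tradeoffs in propositional proof complexity. *J. ACM*, 63(2), 2016.
19. K. Sundar, H. Nagarajan, S. Misra, M. Lu, C. Coffrin, and R. Bent. Optimization-based bound tightening using a strengthened QC-relaxation of the optimal power flow problem. arXiv:1809.04565, 2019.
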